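# JETDEPTH: OPTIMAL DEPTH ORDERING WITHOUT TRANSNORMAL GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordering the layers of a tissue from noisy, unoriented local axes is a basic problem in spatial representation learning. The ordering theorem for HodgeDepth requires parallel contours and an angular margin on every graph edge. We remove both requirements and determine the best possible resolution. Our estimator, *JetDepth*, solves polynomially many convex programs and uses no information about the errors. For a depth of smoothness $\beta>1$ sampled at mesh size $h$, it correctly orders every pair of locations whose depth gap exceeds a constant multiple of $\Lambda+h^{\beta-1}$. Here $\Lambda$ is an explicit functional of the sorted axis errors. On separated designs, a matching lower bound holds for every error profile. For a planar $C^3$ depth, the optimal resolution is $\delta+\varepsilon^{3/2}+h^2$ when errors are at most $\delta$ outside an arbitrarily corrupted fraction $\varepsilon$. It is $\delta^{6/7}+h^2$ under root-mean-square error $\delta$. The same procedure recovers the canonical mass coordinate uniformly and attains the minimax ordering rate under Gaussian feature noise.

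## 1 INTRODUCTION

In a layered tissue, molecular features vary mainly across a family of curved contours. Under the single-index model $z=m\circ d$, each feature Jacobian reveals the axis normal to a contour of the depth $d$. It reveals neither the sign nor the length of $\nabla d$. Distant locations must be ordered from this incomplete local evidence.

HodgeDepth (Anonymous, 2026) orients the axes, gives them unit length, and integrates them by least squares. Its Theorem 2 guarantees correct ordering for a planar $C^3$ depth under two strong conditions. First, the depth must be *transnormal*: after relabeling, $|\nabla d|=1$, so each layer has constant thickness. Second, the refined axes must satisfy an angular margin on every edge. The same work shows that variable thickness can distort the contours even when the axes are exact. Its Proposition 14 identifies the depth from exact normals by learning an integration speed, and leaves stability and computation open. We ask: *how finely can layers of varying thickness be ordered when the local errors are arbitrary?*

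We answer this question up to constant factors. The answer depends on the errors only through their decreasing rearrangement $e^*$. In the plane it is

$$\inf_{0<w\le1}\Big\{w^\beta+\frac1w\int_{w^2}^{w}e^*(\alpha)\,d\alpha\Big\}+h^{\beta-1}.$$

At scale $w$, smoothness repairs the worst $w^2$ fraction of the sites. The next fraction, of order $w$, can be aligned along one contour, where its errors accumulate.

Our contributions are:

- **Ordering without transnormality or margins.** Theorem 1 covers every $\beta>1$, every dimension $D\ge2$, and arbitrary axis errors. In the plane, the contours need only be regular and connected. The bound has no geometric bias term and implies uniform recovery of the mass coordinate.
- **Optimality for every error profile.** Theorem 3 gives a matching lower bound, even for procedures that are told the profile. JetDepth is therefore optimal simultaneously for bounded errors, outliers, and all $L^p$ error budgets.
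- **Ordering more accurate than the axes.** When the axes come from a smooth feature fit, Theorem 5 bounds the ordering error by the error of the fit itself. For a planar $C^3$ depth with $N$ noisy observations, this gives the minimax rate $(\log N/N)^{3/8}$. Propagating the usual Jacobian bounds gives $(\log N/N)^{1/4}$.

## 2 RELATED WORK

**Spatial depth and nonlinear index models.** GASTON learns a scalar tissue coordinate with a neural field (Chitra et al., 2025). HodgeDepth is the closest earlier work. We take from it the axis formulation, the mass coordinate, and the idea of an unknown positive speed. Rescaling a direction field to improve integrability also appears in geometry processing (Ray et al., 2006). Wu & Maggioni (2026) estimate tangent spaces and regression functions when the index is a nearest-point projection, whose fibers are flat. Koltchinskii et al. (2007) estimate integral curves of a vector field under centered random noise. We study uniform ordering of curved contours under errors that may be adversarial.

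**Gradient alignment and robust regression.** Bigoni et al. (2022) learn nonlinear features by aligning gradients and applying Poincaré inequalities on level sets. Nouy & Pasco (2025) obtain a convex surrogate by projecting the candidate gradient off the observed one. We use the same projected residual, under a different norm and different constraints. Their guarantees concern alignment and reconstruction losses. Zhao & Wan (2023) derive minimax rates for regression with adversarially corrupted responses. With axis data, errors also travel along contours, which produces the integral term in our rate.

**Extension and sampling foundations.** Fitting local polynomials subject to Whitney's compatibility conditions follows Fefferman & Klartag (2009) and Gustafson et al. (2018). Spanning-tree orientation is due to Hoppe et al. (1992). Our sampling lemma is a weighted form of the norming-set argument in Wendland (2005). The new ingredients are the resolution index $\Lambda$, a stability inequality in terms of it, and a construction showing that it is sharp for every profile.

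## 3 LEARNING DEPTH WITH AN UNKNOWN SPEED

### 3.1 Depth foliations and sampling designs

Fix $D\ge2$, $\beta>1$, and $k=\lceil\beta\rceil-1$. The tissue $\Omega\subset\mathbb R^D$ is bounded, open, and connected. Each of its points is the vertex of a cone of fixed aperture and height contained in $\Omega$. Bounded Lipschitz domains have this property.

A *jet field* on a set $S$ assigns to each $x\in S$ a polynomial $\pi_x$ of degree at most $k$. Its norm is the least $K$ such that

$$|\partial^\gamma\pi_x(x)|\le K,\qquad|\partial^\gamma(\pi_x-\pi_y)(x)|\le K|x-y|^{\beta-|\gamma|}\qquad(x,y\in S,\ |\gamma|\le k).\tag{1}$$

For a function $f$ on $\mathbb R^D$, let $\|f\|_\beta$ be the norm of its field of Taylor polynomials. This is equivalent to the Hölder norm of $C^{k,\beta-k}$. We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). An explicit linear operator extends any jet field of norm $K$ on a closed set to a function $f$ with those Taylor polynomials and with $\|f\|_\beta\le C_{D,\beta}K$.

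For $M\ge1$, let $\mathcal R_M$ consist of the functions $d$ with $\|d\|_\beta\le M$ and $|\nabla d|\ge1/M$ on $\Omega$. Write $n_d=\nabla d/|\nabla d|$, $P_d=n_dn_d^\top$, and $\Sigma_t=\{x\in\Omega:d(x)=t\}$.

**Assumption 1** (Connected regular contours). The depth belongs to the class $\mathcal D_M$ of all $d\in\mathcal R_M$ whose contours are connected and satisfy, for every $f\in C^1(\Omega)$,

$$\operatorname*{osc}_{\Sigma_t}f\le M\int_0^\infty\mathcal H^{D-1}\big(\Sigma_t\cap\{|(I-P_d)\nabla f|>\lambda\}\big)^{1/(D-1)}\,d\lambda.\tag{2}$$

In the plane, (2) is automatic: the integral is the total variation of $f$ along a connected curve. Thus every depth allowed in Theorem 1 of HodgeDepth, transnormal or not, belongs to some $\mathcal D_M$ after a cutoff outside the tissue. For $D\ge3$, (2) is the endpoint Sobolev inequality on a contour. It holds for contours that are $C^1$ images of balls or spheres with uniformly bounded distortion (Appendix A.1).

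**Assumption 2** (Design). Distinct sites $s_1,\dots,s_N\in\Omega$ carry positive weights $\nu_i$ summing to one. For some $h\in(0,1]$ and $\kappa\ge1$, the measure $\nu=\sum_i\nu_i\delta_{s_i}$ satisfies

$$\kappa^{-1}r^D\le\nu(B(x,r))\le\kappa r^D\qquad(x\in\Omega,\ h\le r\le1).$$

Any sites that come within $h/2$ of every point of $\Omega$ qualify, with normalized Voronoi volumes as weights and $\kappa=\kappa(\Omega)$. Indeed, the cells of the sites in $B(x,r)$ cover $\Omega\cap B(x,r/2)$ and lie in $B(x,2r)$. Regular grids qualify with equal weights.

The data are arbitrary rank-one orthogonal projectors $\widehat P_1,\dots,\widehat P_N$. Their errors, in operator norm, are $e_i^d=\|\widehat P_i-P_d(s_i)\|\in[0,1]$. We assess a coordinate $u:\Omega\to\mathbb R$ by its *resolution*

$$\operatorname{Res}(u,d)=\min_{\sigma=\pm1}\ \sup\{d(y)-d(x):x,y\in\Omega,\ \sigma u(y)\le\sigma u(x)\}.$$

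After one common choice of sign, every pair whose depth gap exceeds $\operatorname{Res}(u,d)$ is strictly and correctly ordered.

### 3.2 Error profiles and the resolution index

For $a\in[0,\infty)^N$, let $a^*(\alpha)=\inf\{\lambda\ge0:\nu\{a>\lambda\}\le\alpha\}$ be its decreasing rearrangement. Define

$$T_w(a)=\int_w^1a^*(w\ell^{D-1})\,d\ell,\qquad\Lambda(a)=\inf_{0<w\le1}\{w^\beta+T_w(a)\}.\tag{3}$$

A *profile* is a nonincreasing function $q:(0,1]\to[0,1]$. We define $T_w(q)$ and $\Lambda(q)$ by putting $q$ in place of $a^*$.

The estimator uses two related quantities. Let $\mathcal W=\{2^{-j}:j\ge0,\ 2^{-j}\ge h\}$, and let $\Lambda_h$ be the minimum in (3) over $w\in\mathcal W$. Also set

$$\|a\|_{(w)}=\int_0^1a^*(w\ell^{D-1})\,d\ell.$$

This functional integrates $a^*$ against a nonincreasing weight. It is therefore convex and monotone in $a$, and it can be evaluated by sorting.

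### 3.3 Robust orientation and global jet fitting

JetDepth takes the design, the axes, $\beta$, and $M$ as input. It performs Steps 1–3 for each $r\in\mathcal W$.

1. **Pilot axes.** At each site, find a symmetric-matrix-valued polynomial $Q_i$ of degree at most $k-1$ minimizing
$$\sum_{s_j\in B(s_i,r)}\nu_j\|\widehat P_j-Q_i(s_j)\|_F.$$
Let $v_i$ be a leading unit eigenvector of $Q_i(s_i)$. Choose signs so that $v_i^\top v_j\ge0$ along a Euclidean minimum spanning tree of the sites.

2. **Trimming.** Put $b_i=\|\widehat P_i-v_iv_i^\top\|$ and retain $S=\{i:b_i\le b^*(r^D)\}$.

3. **Global fit.** For a jet field $\pi=(\pi_i)$ on the sites, let $\rho_i(\pi)=|(I-\widehat P_i)\nabla\pi_i(s_i)|$. Solve
$$\min_\pi\ \|\rho(\pi)\mathbf 1_S\|_{(r)}\quad\text{subject to (1) with }K=M,\quad v_i^\top\nabla\pi_i(s_i)\ge\frac1{2M}\ \text{ for all }i.\tag{4}$$

4. **Selection.** Among the scales where (4) is feasible, select the solution with the smallest $\Lambda_h(\rho(\pi))$. Return its Whitney extension $\widehat u$. If no scale is feasible, return $\widehat u=0$.

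The residual leaves the speed free, while the last constraint in (4) prevents collapse. All constraints are linear. The procedure solves $O(N\log(2/h))$ convex programs of size polynomial in $N$. Solving each to additive objective accuracy $h^{\beta+D}$ changes only the constants below.

## 4 FROM LOCAL AXES TO OPTIMAL DEPTH ORDERING

Constants $c,C>0$ depend only on $\Omega,\beta,M,\kappa$, and on $K,D',p$ where these appear. Appendix A contains the proofs.

### 4.1 Ordering recovery under arbitrary local errors

**Theorem 1** (Depth-order recovery without transnormality). *Under Assumptions 1 and 2, for all axes $\widehat P_1,\dots,\widehat P_N$,*

$$\operatorname{Res}(\widehat u,d)\le C\big\{\Lambda(e^d)+h^{\beta-1}\big\}.\tag{5}$$

*If $\beta\ge2$, then more generally, for every $\widetilde d\in\mathcal R_M$,*

$$\operatorname{Res}(\widehat u,d)\le C\Big\{\sup_\Omega|\widetilde d-d|+\Lambda(e^{\widetilde d})+h^{\beta-1}\Big\}.\tag{6}$$

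HodgeDepth starts from Jacobians with errors $\eta_i$ and signal strengths $\kappa_i$. By its Theorem 5, their leading axes satisfy $e_i^d\le\min\{1,2\eta_i/\kappa_i\}$. Since $\Lambda$ is monotone, (5) applies to the same input, including sites where noise exceeds signal.

The variable-width example in Appendix A.12 of that paper illustrates the difference. There the continuum Hodge potential is nonconstant on some contour, so its resolution is a positive constant even with exact axes. JetDepth has resolution $O(h^{\beta-1})$.

For a probability measure $\mu$ on $\Omega$, write $F_u(t)=\mu\{u\le t\}$.

**Corollary 2** (Uniform mass-coordinate recovery). *Suppose $\mu$ has density at most $K$. Let $E$ be the right side of (5), or of (6) when it applies. For one choice of $U=\pm\widehat u$,*

$$\sup_\Omega|F_U\circ U-F_d\circ d|\le CE.$$

Thus the canonical mass coordinate, which Proposition 14 of HodgeDepth identifies from exact normals, can be computed stably from finitely many noisy axes.

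### 4.2 Optimality for every error profile

**Theorem 3** (Matching lower bound). *Let $M\ge2$ and $d\in\mathcal D_{M/2}$. Suppose Assumption 2 holds with $h\le c$, and distinct sites are at least $h/\kappa$ apart. For every profile $q$, there are $d_+,d_-\in\mathcal D_M$ such that the axes $\widehat P_i=P_d(s_i)$ satisfy $(e^{d_\pm})^*\le q$, and*

$$\max_\pm\operatorname{Res}(u,d_\pm)\ge c\big\{\Lambda(q)+h^{\beta-1}\big\}\qquad\text{for every }u:\Omega\to\mathbb R.$$

*Consequently, the minimax resolution over $\mathcal D_M$ and all errors with $e^*\le q$ has order $\Lambda(q)+h^{\beta-1}$, with constants independent of $q$.*

**Corollary 4** (Explicit rates). *In the setting of Theorem 3, let $1\le p<\infty$ and let $\delta,\varepsilon>0$ be sufficiently small. The minimax resolution has order $h^{\beta-1}$ plus the entry below. JetDepth attains all these rates simultaneously.*

| Error budget | Contribution to the resolution |
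|---|---|
| $e_i\le\delta$ outside a set of weight $\varepsilon$ | $\delta+\varepsilon^{\beta/D}$ |
| $\lVert e\rVert_{L^p(\nu)}\le\delta$, $p>D-1$ | $\delta^{\beta p/(\beta p+1)}$ |
| $\lVert e\rVert_{L^p(\nu)}\le\delta$, $p=D-1$ | $\big(\delta\log^{1-1/p}(1/\delta)\big)^{\beta p/(\beta p+1)}$ |
| $\lVert e\rVert_{L^p(\nu)}\le\delta$, $p<D-1$ | $\delta^{\beta p/((\beta-1)p+D)}$ |

For $D=2$ and $\beta=3$, the first row gives $\delta+\varepsilon^{3/2}+h^2$. Linear dependence on bounded errors and second-order discretization therefore survive the removal of transnormality.

### 4.3 From feature accuracy to ordering accuracy

Errors obtained by differentiating a smooth fit partly cancel along contours. Inequality (6) captures this cancellation.

**Theorem 5** (Ordering from fitted features). *Let $\beta\ge2$ and let Assumptions 1 and 2 hold. Suppose $z=m\circ d$, where $m:\mathbb R\to\mathbb R^{D'}$ satisfies $\|m\|_{\beta+1}\le M$ and $|m'|\ge1/M$ on $d(\Omega)$.*

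*(a) Let $\|\widehat z\|_\beta\le K$ and $\sup_\Omega|\widehat z-z|\le\tau$. Run JetDepth on the leading right-singular axes of the Jacobians $J_{\widehat z}(s_i)$, with a sufficiently large constant $M'$ in place of $M$. Then*
$$\operatorname{Res}(\widehat u,d)\le C(\tau+h^{\beta-1}).$$

*(b) Suppose $\nu_i=1/N$ and $h\le\kappa N^{-1/D}$. Observe $z_i=z(s_i)+\xi_i$ with independent standard Gaussian vectors $\xi_i$, and put $b=(\log N/N)^{1/(2\beta+D)}$. For large $N$, a convex feature fit followed by JetDepth has resolution at most $Cb^\beta$ with probability at least $1-1/N$. Conversely, if $M\ge2$ and the model contains a pair $(m,d)$ with $d\in\mathcal D_{M/2}$, then every estimator has resolution at least $cb^\beta$ with probability at least $1/2$ under some pair in the model.*

The link $m$ need not be injective, so layers may recur. The rate $b^\beta$ is the classical uniform rate for estimating a function, whereas the rate for its derivative is $b^{\beta-1}$ (Stone, 1982). The HodgeDepth radius cannot exploit this difference. In that paper's notation, $\sum_i\zeta_i^{uv}=s_v-s_u$, so $E_{uv}\ge|s_v-s_u|\min_i\delta_i$ is at least first order in the directional error bounds.

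## 5 DISCUSSION AND CONCLUSION

Constant layer thickness is unnecessary for stable global ordering, and the worst-case effect of any error profile is measured by the single index $\Lambda$. The proof combines integration along contours with polynomial extrapolation across them.

The guarantees have limits. JetDepth needs $\beta$, $M$, connected contours, and sites that fill the tissue. Its constants are not explicit, and we report no experiments. The HodgeDepth theorem concerns a cheaper estimator and gives explicit pairwise radii on any connected graph. Those radii can be smaller than (5) when the depth is known to be transnormal. Extending the sharp theory to branching contours remains open.

# A PROOFS AND SUPPORTING RESULTS

We first collect geometric facts and two lemmas. We then prove the stability inequality, the upper bound, and the lower bound, followed by their consequences.

### A.1 Geometric preliminaries

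There is $r_0\in(0,1]$ such that $|\nabla d-\nabla d(x)|\le|\nabla d(x)|/10$ on $B(x,r_0)$ for all $d\in\mathcal R_M$ and $x\in\Omega$. On this ball, $n_d$ and $P_d$ have bounded Hölder norms of order $\beta-1$. The derivative of $d$ in the fixed direction $n_d(x)$ is at least $1/(2M)$ there. Cover $\Omega$ by boundedly many such balls and integrate along these directions. For every interval $J$, this gives

$$|\{x\in\Omega:d(x)\in J\}|\le C|J|.\tag{7}$$

For $r\le1$, the cone at $x$ contains a ball of radius $cr$ inside $B(x,r)$. Hence, for every vector $\xi$, some unit direction $v$ of that cone satisfies $|v^\top\xi|\ge c|\xi|$. When $\beta\ge2$, a difference quotient of step $c\sqrt\tau$ in such a direction gives

$$\|f\|_\beta\le K,\quad\sup_\Omega|f|\le\tau\le1\quad\Longrightarrow\quad\sup_\Omega|\nabla f|\le C\sqrt\tau.\tag{8}$$

A leading eigenprojector $\widehat P$ of a symmetric matrix $Q$ is a nearest rank-one projector to $Q$ in Frobenius norm. Thus, for every rank-one projector $P$,

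$$\|\widehat P-P\|_F\le2\|Q-P\|_F.\tag{9}$$

Finally, we verify the examples given after Assumption 1. On a ball $B\subset\mathbb R^{D-1}$, with $f_B$ the mean of $f$,
$$|f(x)-f_B|\le C_D\int_B|\nabla f(y)|\,|x-y|^{2-D}\,dy$$
(Gilbarg & Trudinger, 2001, Lemma 7.16). Since $\int_E|x-y|^{2-D}dy\le C_D|E|^{1/(D-1)}$, the layer-cake formula gives (2) on $B$. Maps of bounded distortion change only the constant, and a sphere is a union of two overlapping caps.

### A.2 Properties of the resolution index

**Lemma 6.** *Let $a,b\in[0,\infty)^N$.*

1. *$T_w(a)$ is nonincreasing in $w$, and $\Lambda$ is monotone. Also $\Lambda(a)\le\max a$, $\Lambda(Ka)\le K\Lambda(a)$ for $K\ge1$, and $\Lambda(a+b)\le2^\beta(\Lambda(a)+\Lambda(b))$.*
2. *If $w\le1/2$ and $\Lambda(a)<w^\beta$, then $T_w(a)\le w^\beta$ and $\nu\{a>w^{\beta-1}\}\le(2w)^D$.*
3. *$T_w(a)\le\|a\|_{(w)}\le w\max a+T_w(a)$, and*
$$\|a\|_{(w)}=\int_0^\infty\min\{1,\nu\{a>\lambda\}/w\}^{1/(D-1)}\,d\lambda.$$
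4. *$\Lambda(a)\le\Lambda_h(a)\le2^\beta(\Lambda(a)+h^\beta)$.*

**Proof.** In part 1, only the last inequality needs an argument. Given scales $w_a,w_b$, put $w=\max\{w_a,w_b\}$. If $w\le1/2$, the inequality $(a+b)^*(2\alpha)\le a^*(\alpha)+b^*(\alpha)$ gives $T_{2w}(a+b)\le T_{w_a}(a)+T_{w_b}(b)$. If $w>1/2$, then $\Lambda(a+b)\le1\le(2w)^\beta$. Take infima over $w_a,w_b$.

In part 2, some $w'$ satisfies $w'^\beta+T_{w'}(a)<w^\beta$. Then $w'<w$, so $T_w(a)\le w^\beta$. Restricting the integral to $[w,2w]$ gives $w\,a^*((2w)^D)\le w^\beta$, which is the second claim.

The inequalities in part 3 follow by splitting the integral at $\ell=w$. The identity follows because $a^*(\alpha)>\lambda$ exactly when $\nu\{a>\lambda\}>\alpha$. For part 4, round $\max\{w,h\}$ up to an element of $\mathcal W$. □

### A.3 Polynomial sampling

**Lemma 7.** *There are constants $A\ge1$ and $\eta>0$ with the following property. Let $x\in\Omega$, $Ah\le r\le1$, and $B=B(x,r)$. Every vector-valued polynomial $R$ of degree at most $k$ satisfies*

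$$\nu\{s_i\in B:|R(s_i)|\ge\eta\sup_B|R|\}\ge\eta r^D.\tag{10}$$

*Consequently, if $F$ is within $\epsilon$ of such a polynomial on $B$ and $\nu\{s_i\in B:|F(s_i)|>\lambda\}<\eta r^D$, then $|F(x)|\le C(\lambda+\epsilon)$.*

**Proof.** Choose $B(y,2cr)\subset B\cap\Omega$. Scaling and equivalence of norms on polynomials give a point $y'\in B(y,cr)$ with $|R(y')|\ge c'\sup_B|R|$. They also give $\sup_B|\nabla R|\le Cr^{-1}\sup_B|R|$. Hence $|R|\ge(c'/2)\sup_B|R|$ on a ball $B(y',c''r)\subset B$. When $c''r\ge h$, this ball has weight at least $\kappa^{-1}(c''r)^D$, proving (10).

For the consequence, apply (10) to the approximating polynomial $R$. Some site counted there has $|F(s_i)|\le\lambda$. Therefore $\eta\sup_B|R|\le\lambda+\epsilon$. □

### A.4 From tangential residuals to global order

**Proposition 8** (Stability). *Let $d\in\mathcal D_M$ and $\widetilde d\in\mathcal R_M$, with $\widetilde d=d$ if $\beta<2$. Suppose $\|u\|_\beta\le K$ and $|\nabla u(s_i)|\ge1/K$ for all $i$. Put*

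$$G=(I-P_{\widetilde d})\nabla u,\qquad g_i=|G(s_i)|,\qquad\tau=\sup_\Omega|\widetilde d-d|,\qquad w^\beta=\tau+\Lambda(g)+h^{\beta-1}.$$

*There is one sign $\sigma$ such that, for all $x,y\in\Omega$ with $d(y)\ge d(x)$,*

$$\sigma\big(u(y)-u(x)\big)\ge c\big(d(y)-d(x)\big)-Cw^\beta.\tag{11}$$

*In particular, $\operatorname{Res}(u,d)\le Cw^\beta$.*

**Proof.** Since $u$ and $d$ are bounded, we may assume that $w$ is below a small constant. The ratio $h/w\le w^{1/(\beta-1)}$ is then small as well.

**From sites to the tissue.** On each ball $B(x,r)$ with $x\in\Omega$ and $r\le r_0$, the field $G$ is within $Cr^{\beta-1}$ of a polynomial of degree at most $k-1$. By Lemma 6(2), $T_w(g)\le w^\beta$ and $\nu\{g>w^{\beta-1}\}\le(2w)^D$. Apply Lemma 7 at radius $C_0w$, where $\eta C_0^D>2^D$, and then Lemma 6(3). We obtain

$$\sup_\Omega|G|\le Cw^{\beta-1},\qquad\|g\|_{(w)}\le Cw^\beta.\tag{12}$$

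Next apply Lemma 7 at radius $Ah$. If $|G(x)|>C_1(\lambda+h^{\beta-1})$, the sites in $B(x,Ah)$ with $g_i>\lambda$ have weight at least $\eta(Ah)^D$. Integrating this weight over $x$ gives

$$|\{x\in\Omega:|G(x)|>C_1(\lambda+h^{\beta-1})\}|\le C\nu\{g>\lambda\}\qquad(\lambda\ge0).\tag{13}$$

**Passing to the true contours.** We construct $f\in C^1(\Omega)$ with

$$|f-u|\le C\tau,\qquad H:=|(I-P_d)\nabla f|\le|G|+C\tau.\tag{14}$$

If $\tau=0$, take $f=u$. Otherwise $\beta\ge2$. Write $\nabla u=a\nabla\widetilde d+G$, where $a=\nabla u^\top\nabla\widetilde d/|\nabla\widetilde d|^2$ is bounded and uniformly Lipschitz on the balls $B(x,r_0)$. Mollification gives a smooth $\bar a$ with $|\nabla\bar a|\le C$ and $|\bar a-a|\le\tau$ on $\Omega$. For $f=u-\bar a(\widetilde d-d)$,

$$\nabla f=\bar a\nabla d+G+(a-\bar a)\nabla\widetilde d-(\widetilde d-d)\nabla\bar a,$$

which proves (14).

**Average oscillation.** By (2) and (14), the oscillation of $u$ on $\Sigma_t$ is at most

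$$\omega(t):=C\tau+M\int_0^\infty\mathcal H^{D-1}(\Sigma_t\cap\{H>\lambda\})^{1/(D-1)}\,d\lambda.$$

Let $J$ be any interval of length $w$. The coarea formula and (7) give

$$\int_J\mathcal H^{D-1}(\Sigma_t\cap\{H>\lambda\})\,dt\le C\min\{w,|\{H>\lambda\}|\}.$$

By (13) and (14), $|\{H>C_2(\lambda+w^\beta)\}|\le C\nu\{g>\lambda\}$. Jensen's inequality, Lemma 6(3), and (12) now yield

$$\frac1w\int_J\omega\le C\tau+C\int_0^\infty\min\Big\{1,\frac{|\{H>\lambda\}|}{w}\Big\}^{1/(D-1)}d\lambda\le C\big(w^\beta+\|g\|_{(w)}\big)\le Cw^\beta.\tag{15}$$

**Oscillation on every contour.** At $x\in\Omega$, choose a cone direction $v$ with $|v^\top\nabla d(x)|\ge c$. This derivative stays bounded away from zero along a segment of fixed length starting at $x$. Extend the segment slightly behind $x$, within the open set $\Omega$, and parametrize it by depth. The result is a curve $\Gamma_x:J_x\to\Omega$ with

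$$d(\Gamma_x(t))=t,\qquad\Gamma_x(d(x))=x.$$

The open interval $J_x$ contains either $[d(x),d(x)+c]$ or $[d(x)-c,d(x)]$. Call $x$ *upward* or *downward* accordingly. By the inverse function theorem, $\Gamma_x$ and $\phi_x=u\circ\Gamma_x$ have uniformly bounded Hölder norms of order $\beta$.

Let $x,x'\in\Sigma_t$ both be upward, and put $J=[t,t+w]$. On $J$, the function $\phi_x-\phi_{x'}$ is bounded in absolute value by $\omega$. It is also within $Cw^\beta$ of a polynomial of degree at most $k$. The supremum of such a polynomial on an interval is at most a constant times its mean absolute value. Hence (15) gives

$$|u(x)-u(x')|\le C\Big(\frac1w\int_J\omega+w^\beta\Big)\le Cw^\beta.$$

The same argument applies to two downward points. Since $\Sigma_t$ is connected, $u(\Sigma_t)$ is an interval. We have covered it by two sets of diameter at most $Cw^\beta$, so

$$\sup_t\operatorname*{osc}_{\Sigma_t}u\le Cw^\beta.\tag{16}$$

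**Growth across contours.** Every point is within $h$ of a site, so $|\nabla u|\ge1/(2K)$ on $\Omega$. By (12), and by (8) applied to $\widetilde d-d$ when $\tau>0$,

$$|(I-P_d)\nabla u|\le C(w^{\beta-1}+\sqrt\tau).$$

For small $w$, it follows that $|n_d^\top\nabla u|\ge1/(4K)$. Since $\Omega$ is connected, $n_d^\top\nabla u$ has a constant sign $\sigma$. Using $\nabla d^\top\Gamma_x'=1$, we find

$$\sigma\phi_x'=\frac{\sigma n_d^\top\nabla u}{|\nabla d|}+\sigma(\Gamma_x')^\top(I-P_d)\nabla u\ge c.\tag{17}$$

Cover $[d(x),d(y)]$ by a minimal finite subfamily of the intervals $J_{x'}$, $x'\in\Omega$. No point lies in three of them. Each has length at least $c$ and lies in $[-M,M]$, so there are at most $C$. Partition $[d(x),d(y)]$ into at most $C$ closed pieces, each inside one of these intervals. Apply (17) on each piece, and (16) at the junctions and the two endpoints. Summing proves (11). □

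### A.5 Proof of the ordering theorem

We prove (5) and (6) together, taking $\widetilde d=d$ for (5). Write $e=e^{\widetilde d}$, $P=P_{\widetilde d}$, and $w^\beta=\Lambda(e)+h^{\beta-1}$. Since $\operatorname{Res}\le2M$, we may assume that $w$, and hence $h/w$, is small.

Fix $C_3\ge2$ with $\eta^2C_3^D\ge4\cdot2^D$, and consider a scale $r\in\mathcal W\cap[C_3w,2C_3w]$. Then $Ah\le r\le r_0$. By Lemma 6(2), the set $\mathcal B=\{i:e_i>w^{\beta-1}\}$ has weight at most $(2w)^D\le\eta^2r^D/4$.

**The pilot is uniformly accurate.** Fix $i$ and put $B=B(s_i,r)$. Let $Q^0$ be the Taylor polynomial of $P$ at $s_i$ of degree $k-1$. Set $R=Q_i-Q^0$ and $Y_j=\widehat P_j-Q^0(s_j)$, and write $|\cdot|$ for the Frobenius norm. For sites of $B$ outside $\mathcal B$, we have $|Y_j|\le Cw^{\beta-1}$. Optimality of $Q_i$ gives

$$\sum_{s_j\in B}\nu_j\big(|Y_j-R(s_j)|-|Y_j|\big)\le0.$$

The bracket is at least $|R(s_j)|-2|Y_j|$ outside $\mathcal B$, and at least $-|R(s_j)|$ on $\mathcal B$. Combining this with (10),

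$$\eta^2r^D\sup_B|R|\le\sum_{s_j\in B}\nu_j|R(s_j)|\le2\nu(\mathcal B)\sup_B|R|+Cr^Dw^{\beta-1}.$$

Thus $\sup_B|R|\le Cw^{\beta-1}$. By (9),

$$\|v_iv_i^\top-P(s_i)\|\le Cw^{\beta-1}\qquad\text{for every }i.\tag{18}$$

**The true jets are feasible.** The balls $B(s_i,h)$ cover the connected set $\Omega$. Joining sites at distance less than $2h$ therefore gives a connected graph, so all minimum spanning tree edges are shorter than $2h$. The normals $n_{\widetilde d}$ at the ends of each tree edge are nearly equal. By (18) and induction along the tree, there is one sign $\sigma$ with $\sigma v_i^\top n_{\widetilde d}(s_i)\ge1/2$ for all $i$.

The Taylor polynomials of $\sigma\widetilde d$ are therefore feasible in (4). Their residuals are at most $Ce_i$, because $(I-\widehat P_i)\nabla\widetilde d(s_i)=(P(s_i)-\widehat P_i)\nabla\widetilde d(s_i)$.

**The fitted residuals have small index.** By (18), $|b_i-e_i|\le Cw^{\beta-1}$. Since $r\ge2w$, we get $b^*(r^D)\le Cw^{\beta-1}$, and hence $e_i\le Cw^{\beta-1}$ on $S$. Lemma 6 gives

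$$\|e\mathbf 1_S\|_{(r)}\le Crw^{\beta-1}+T_r(e)\le Cw^\beta.$$

The residual vector $\rho$ of the minimizer thus satisfies $\|\rho\mathbf 1_S\|_{(r)}\le Cw^\beta$, so $\Lambda(\rho\mathbf 1_S)\le Cw^\beta$. The discarded sites have weight at most $r^D$. Therefore $T_r(\rho\mathbf 1_{S^c})=0$ and $\Lambda(\rho\mathbf 1_{S^c})\le r^\beta$. Parts 1 and 4 of Lemma 6 give $\Lambda_h(\rho)\le Cw^\beta$.

**Selection.** The selected residual vector $\widehat\rho$ may come from another scale, but it satisfies $\Lambda(\widehat\rho)\le\Lambda_h(\widehat\rho)\le Cw^\beta$. Feasibility at any scale ensures that $\|\widehat u\|_\beta\le CM$ and $|\nabla\widehat u(s_i)|\ge1/(2M)$. Finally,

$$g_i:=|(I-P(s_i))\nabla\widehat u(s_i)|\le\widehat\rho_i+Ce_i,$$

so $\Lambda(g)\le Cw^\beta$. Proposition 8 completes the proof. □

### A.6 Proof of the mass-coordinate corollary

Choose the sign attaining the resolution. For every $x\in\Omega$,

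$$\{d<d(x)-E\}\subset\{U\le U(x)\}\subset\{d\le d(x)+E\}.$$

By (7), $F_d$ is Lipschitz. Taking $\mu$-measures proves the claim. □

### A.7 Perturbations with incompatible orderings

Fix a ball $B(x_0,3r_1)\subset\Omega$ with $3r_1\le r_0$. Call $f$ *admissible* if it is supported in $B(x_0,r_1)$ and $\|f\|_\beta\le c_0$, where $c_0\le r_1/M$ is a sufficiently small constant.

**Lemma 9.** *Let $M\ge2$ and $d\in\mathcal D_{M/2}$.*

1. *If $f$ is admissible, then $d+f\in\mathcal D_M$ and $(d+f)(\Omega)=d(\Omega)$.*
2. *The contour of $d$ through $x_0$ meets every sphere about $x_0$ of radius at most $2r_1$.*
3. *Let $f_1,f_2$ be admissible and $\lambda>0$. Suppose $x,x'\in\Omega$ satisfy $d(x)=d(x')$, $f_1(x)-f_1(x')\ge\lambda$, and $f_2(x')-f_2(x)\ge\lambda$. Then $\max_j\operatorname{Res}(u,d+f_j)\ge\lambda$ for every $u$.*

**Proof.** Put $v=n_d(x_0)$. For small $c_0$, we have $d+f\in\mathcal R_M$. On $B(x_0,2r_1)$, the equation $d(x+\vartheta(x)v)=d(x)+f(x)$ defines a $C^1$ function with $|\vartheta|\le2M|f|$. Extend $\vartheta$ by zero and put $\Phi(x)=x+\vartheta(x)v$. On this ball,

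$$\nabla\vartheta=\frac{\nabla d-(\nabla d)\circ\Phi+\nabla f}{(v^\top\nabla d)\circ\Phi},$$

which tends to zero uniformly as $c_0\to0$. Hence $\Phi$ is a $C^1$ diffeomorphism preserving $\Omega$, with $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Phi^{-1})\le2$. Since $d+f=d\circ\Phi$, the range is unchanged, contours remain connected, and the constant in (2) at most doubles. This proves part 1.

Part 2 follows from the intermediate value theorem on the sphere of radius $\ell$, because $d(x_0-\ell v)<d(x_0)<d(x_0+\ell v)$.

For part 3, suppose both resolutions are below $\lambda$. The pair $x_0\pm2r_1v$ has the same gap under both depths, and this gap is at least $2r_1/M\ge2c_0\ge\lambda$. The two minimizing signs must therefore agree. But the pair $x,x'$ then requires opposite strict inequalities between $u(x)$ and $u(x')$. □

### A.8 Proof of the lower bound

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. We construct admissible functions $f$ and take $d_\pm=d\pm f$. By Lemma 9(2), the contour through $x_0$ contains a point outside the support of $f$. By Lemma 9(3), $\max_\pm\operatorname{Res}(u,d_\pm)\ge f(x_0)$.

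**The sampling term.** Put $F(x)=\chi(2|x-x_0|/r_1)$ and

$$f(x)=c_1h^{\beta-1}\Big[F(x)-\sum_i\nabla F(s_i)^\top(x-s_i)\,\chi\big(2\kappa|x-s_i|/h\big)\Big].$$

The summands have disjoint supports and norms at most $Ch^{1-\beta}$. Thus $f$ is admissible for small $c_1$ and $h$. We have $\nabla f(s_i)=0$ at every site, so the observed axes are exact for both $d_\pm$. Since $F$ is constant near $x_0$, we also have $f(x_0)=c_1h^{\beta-1}$. This proves the theorem when $\Lambda(q)\le h^{\beta-1}$.

**The error term.** Suppose now that $\Lambda(q)>h^{\beta-1}$, and define $w$ by $w^\beta=\Lambda(q)/2$. Then $w<1$, $T_w(q)\ge w^\beta$, and $h/w\le(2h)^{1/\beta}$. For the indices $j\ge0$ with $\ell_j:=2^jw<1$, put $\alpha_j=w\ell_j^{D-1}$. Monotonicity gives $\sum_j\ell_jq(\alpha_j)\ge T_w(q)$. We can therefore choose

$$0\le a_j\le\ell_jq(\alpha_j),\qquad\sum_ja_j=w^\beta.$$

For $0<\theta\le r_1$, consider the nested sets

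$$Z_j=\{x:|d(x)-d(x_0)|<\theta w,\ |x-x_0|<\theta\ell_j\}.$$

Integration along $n_d(x_0)$ shows that the $\theta w$-neighborhood of $Z_j$ has volume at most $C\theta^D\alpha_j$, with $C$ independent of $\theta$. A maximal separated subset thus covers $Z_j$ by at most $C\alpha_j/w^D$ balls of radius $\theta w$ centered in $Z_j$. If $h\le\theta w$, Assumption 2 gives $\nu(Z_j)\le C\theta^D\alpha_j$. Fix $\theta$ with $C\theta^D\le1$, and require $h$ to be small enough that $(2h)^{1/\beta}\le\theta$. Then $\nu(Z_j)\le\alpha_j$.

Define

$$f(x)=c_2\,\chi\Big(\frac{d(x)-d(x_0)}{\theta w}\Big)\sum_ja_j\,\chi\Big(\frac{|x-x_0|}{\theta\ell_j}\Big).$$

By rescaling, each product of two cutoffs has norm at most $C(\theta w)^{-\beta}$. Thus $\|f\|_\beta\le Cc_2\theta^{-\beta}$, and $f$ is admissible for small $c_2$. Moreover, $f(x_0)=c_2\Lambda(q)/2$.

It remains to check the errors. The gradient of the first cutoff is parallel to $\nabla d$. The gradients of the radial cutoffs vanish outside the disjoint annuli $\theta\ell_j/2<|x-x_0|<\theta\ell_j$. On the part of the $j$th annulus inside $Z_j$,

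$$\|P_{d\pm f}-P_d\|=\frac{|(I-P_d)\nabla f|}{|\nabla(d\pm f)|}\le\frac{Cc_2a_j}{\theta\ell_j}\le q(\alpha_j)$$

for small $c_2$. Everywhere else the error is zero.

Fix $\alpha\in(0,1]$. A site with error greater than $q(\alpha)$ lies in some $Z_j$ with $q(\alpha_j)>q(\alpha)$, and hence with $\alpha_j<\alpha$. These sets are nested, so their union has weight at most $\alpha$. Therefore $(e^{d_\pm})^*(\alpha)\le q(\alpha)$.

The minimax statement follows by combining this bound with Theorem 1. □

### A.9 Proof of the explicit rates

By Theorems 1 and 3, it suffices to bound $\Lambda$ under each budget and to exhibit a profile attaining the bound. Monotonicity in the scale gives

$$\Lambda(q)\ge\min\{w^\beta,T_w(q)\}\qquad(0<w\le1).\tag{19}$$

For the first row, the extremal profile equals $1$ on $(0,\varepsilon)$ and $\delta$ on $[\varepsilon,1]$. Taking $w=\varepsilon^{1/D}$ in (3) gives the upper bound. Taking $w=1/2$ and $w=\varepsilon^{1/D}/2$ in (19) gives the two terms of the lower bound.

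An $L^p$ budget implies $e^*(\alpha)\le\delta\alpha^{-1/p}$. Hence $T_w(e)\le C\delta w^{-1/p}$ for $p>D-1$, and $T_w(e)\le C\delta w^{1-D/p}$ for $p<D-1$. For $p=D-1$, put $L=\log(1/w)$. Hölder's inequality with respect to $d\ell/\ell$ gives

$$T_w(e)\le\Big(\int_w^1e^*(w\ell^p)^p\ell^{p-1}\,d\ell\Big)^{1/p}L^{1-1/p}\le\delta w^{-1/p}L^{1-1/p}.$$

Balancing each bound with $w^\beta$ gives the stated upper rates.

For the lower rates in these three cases, use respectively

$$w^\beta\mathbf 1_{\{\alpha\le w\}},\qquad w^{\beta-1}\mathbf 1_{\{\alpha\le(2w)^D\}},\qquad\frac{w^\beta}{L}\min\{w^{-1},(w/\alpha)^{1/p}\}\mathbf 1_{\{\alpha\le w\}}.$$

For small $w$, each is a profile with $T_w\ge w^\beta/2$. Their $L^p$ norms have orders $w^{\beta+1/p}$, $w^{\beta-1+D/p}$, and $w^{\beta+1/p}L^{1/p-1}$. Choose $w$ to make the norm equal to $\delta$, and apply (19). □

### A.10 Proof of the feature theorem

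**Deterministic bound.** We may assume that $\tau$ is small. Put $\zeta=\widehat z-m\circ d$. Then $\|\zeta\|_\beta\le C$, and (8) gives $\|J_\zeta\|\le C\sqrt\tau$ on $\Omega$.

Let $V=m'\,\Psi(|m'|^2)$, where $\Psi$ is a fixed smooth function with $\Psi(t)=1/t$ for $t\ge M^{-2}$. Define

$$\widetilde d=d+V(d)^\top\zeta,\qquad y=\nabla d+J_\zeta^\top V(d).$$

Since $\|m\|_{\beta+1}\le M$, we have $\|\widetilde d\|_\beta\le C$. On $\Omega$,

$$|\widetilde d-d|\le C\tau,\qquad|\nabla\widetilde d-y|\le C\tau,\qquad|y-\nabla d|\le C\sqrt\tau.$$

Hence $\widetilde d\in\mathcal R_{M'}$ for a suitable constant $M'\ge M$.

On $\Omega$, the matrix $\Pi=I-m'(d)V(d)^\top$ is the orthogonal projector onto $m'(d)^\perp$. Therefore

$$J_{\widehat z}=m'(d)y^\top+\Pi J_\zeta,\qquad J_{\widehat z}^\top J_{\widehat z}=|m'(d)|^2yy^\top+J_\zeta^\top\Pi J_\zeta.$$

The last term has norm at most $C\tau$, while $|m'(d)|^2|y|^2\ge c$. After normalizing, (9) gives $e_i^{\widetilde d}\le C\tau$ at every site. Thus $\Lambda(e^{\widetilde d})\le C\tau$, and (6) proves part (a).

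**Statistical upper bound.** Fit a polynomial of degree at most $k$ by least squares on $B(s_i,b)$, and let $\widetilde z_i=\sum_jl_{ij}z_j$ be its value at $s_i$. For large $N$, we have $b\ge Ah$. By (10), the Gram matrix of the monomials in $(x-s_i)/b$, divided by $Nb^D$, has smallest eigenvalue at least $c$. Hence $|l_{ij}|\le C/(Nb^D)$, and at most $\kappa Nb^D$ of these weights are nonzero for each $i$.

Polynomial reproduction gives bias at most $Cb^\beta$. Each coordinate has variance at most $C/(Nb^D)$. A Gaussian union bound gives, with probability at least $1-1/N$,

$$\max_i|\widetilde z_i-z(s_i)|\le Cb^\beta+C\sqrt{\frac{\log N}{Nb^D}}\le Cb^\beta.$$

Let $K_0$ bound $\|m\circ d\|_\beta$ over the model. Minimize $\max_i|\pi_i(s_i)-\widetilde z_i|$ over vector-valued jet fields of norm at most $K_0$, and let $\widehat z$ be the Whitney extension. The true jets are feasible, so $|\widehat z-z|\le Cb^\beta$ at every site. Lemma 7 at radius $b$ extends this bound to $\Omega$.

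Evaluate the axes of $\widehat z$ on a $b^2/2$-net of $\Omega$ with Voronoi weights. Part (a) gives resolution at most $C(b^\beta+b^{2\beta-2})\le Cb^\beta$.

**Statistical lower bound.** Fix a pair $(m,d)$ in the model with $d\in\mathcal D_{M/2}$, and put $n=\lfloor r_1/(4b)\rfloor$. By Lemma 9(2), the contour through $x_0$ contains points $x_1,\dots,x_n$ with $|x_j-x_0|=2jb$. For small $c_3$, the functions

$$f_j(x)=c_3b^\beta\chi(|x-x_j|/b)$$

are admissible and have disjoint supports. By Lemma 9(1), each pair $(m,d+f_j)$ belongs to the model. By Lemma 9(3), a coordinate can have resolution below $c_3b^\beta$ for at most one of them.

The pairwise Kullback–Leibler divergences are at most $Cc_3^2Nb^{2\beta+D}=Cc_3^2\log N$. Fano's inequality states that if $n\ge2$ laws have pairwise divergences at most $\Delta$, then every test errs with probability at least $1-(\Delta+\log2)/\log n$ under one of them (Yu, 1997). Here $\log n\ge c\log N$. For small $c_3$ and large $N$, this probability is at least $1/2$. □
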